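# Rate-optimal multiple contrast tests for functional data by borrowing directions from other groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-hoc comparisons of mean functions are usually based on statistics that see only the contrast under test. We show that this can waste an unbounded factor in sample size, and we determine what is achievable instead. In a fixed design, the detectability of a contrast is governed, up to constants, by an explicit function of all distances between the group means and of two norms of each covariance operator. One multiple test attains this boundary at every configuration of means, with unknown heteroscedastic covariances. It controls the family-wise error rate in finite Gaussian samples, and asymptotically under a kurtosis bound. The matching lower bound concerns Gaussian curves and the least favourable position of the configuration. It holds for all proportional covariances, and otherwise for the least favourable covariances with the given norm bounds. For many Gaussian groups with low-rank means, we obtain the family-wise minimax rate on both sides of a spectral transition. Finally, in a Gaussian three-group problem with fixed covariance, all tests of the usual kind are confined to the rate $n^{-1/2}$. Using the third group gives the rate $n^{-(1+s)/2}$, where $s\in(0,1/2)$ measures the roughness of the effect. This rate is optimal among tests based on distances between curves.

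## 1. Introduction

In a functional analysis of variance (FANOVA), the main interest often lies in individual contrasts of the mean functions. Munko, Ditzhaus, Pauly, Smaga and Zhang [19] developed multiple tests for this purpose that require neither Gaussianity nor equal covariance functions. Their mGPH-test integrates a point-wise Hotelling statistic for each hypothesis and calibrates all statistics jointly by a parametric bootstrap. Later work covers multivariate curves [20] and very many functional means [9].

In these procedures, the other group means do not enter the statistic for a given contrast. Minimax theory appears to support this choice, since suitable $L^2$-tests attain the optimal separation rate for a single mean [6, 15]. However, those lower bounds concern situations without any other effect, whereas a post-hoc analysis is usually run because some effects are present. Suppose that a high dose changes the mean curve in a certain shape. It then indicates where to look for the effect of a low dose, and in a function space such an indication can be very valuable.

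The idea of using such information is not new. Läuter, Glimm and Kropf [17] obtain exact tests from data-dependent scores. Hoff [12] and McCormack and Hoff [18] construct frequentist tests from prior distributions fitted to other groups. In clustering, pooling many observations is known to reduce the cost of the dimension [1, 21], but there the cluster structure is assumed and no error rate is controlled outside it. To our knowledge, it is not known how much a valid multiple test can gain at a given configuration of means, or whether one test can realize the gain everywhere.

We answer these questions up to constants, with three results.

1. **The detection boundary at every configuration.** In a fixed design, a contrast $h$ is detected by our test as soon as an explicit index $D(h)$ is large (Theorem 2). For Gaussian curves with proportional or least favourable covariances, no test can guarantee more, even if it knows the covariances and all distances between the means. Tests like mGPH are limited by a smaller index $D_0(h)$ (Theorem 3).
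2. **Many groups.** For all-pairs comparisons of Gaussian groups whose means have low rank, we determine the family-wise minimax separation, except in a transition window. The group sizes must exceed a multiple of the rank plus a logarithmic term (Theorem 4).
3. **A faster rate for fixed covariances.** After a whitening step, the test can detect Gaussian alternatives of polynomially smaller order than $n^{-1/2}$ in problems where no test like mGPH can (Theorems 5 and 6).

Section 2 introduces the model and the two indices. The test is defined and analyzed in Section 3, and its optimality is shown in Section 4. Sections 5 and 6 treat many groups and fixed covariances. Section 7 discusses the results. All proofs are given in the supplement.

## 2. Heteroscedastic Multiple Contrast Problem

### 2.1 Model and Hypotheses

Let $\mathcal T$ be a compact interval. We observe $k\ge2$ independent samples $X_{i1},\dots,X_{in_i}$ in $L^2(\mathcal T)$ with mean functions $\eta_i$ and covariance operators $\Gamma_i$, and we put $n=\min_i n_i$. For operators, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$ denote the operator and Hilbert–Schmidt norms. The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

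Let $\mathcal C=\{b\in\mathbb R^k:\sum_i b_i=0\}$ be the space of contrasts, and write $\eta_b=\sum_i b_i\eta_i$. Given non-zero $h_1,\dots,h_L\in\mathcal C$, we test
$$\mathcal H_{0,\ell}:\ \eta_{h_\ell}=0,\qquad \ell\in\{1,\dots,L\}.$$
This covers Tukey-type, Dunnett-type and factorial contrasts. The family-wise error rate (FWER) is the probability of rejecting at least one true hypothesis. It has to be controlled at every configuration $\eta=(\eta_1,\dots,\eta_k)$.

We call a test of $\eta_h=0$ **marginal** if its decision is unchanged when fixed curves $a_1,\dots,a_k$ with $\sum_i h_ia_i=0$ are added to the respective groups. Each local decision of mGPH is marginal, because it depends only on the estimated contrast and the residuals.

### 2.2 Assumptions

**Assumption 1.**

- (A1) The curves are i.i.d. within groups, $\mathrm E\|X_{i1}\|^2<\infty$, and $n\ge8$.
- (A2) The numbers $0<\sigma_i\le\rho_i$ satisfy $\|\Gamma_i\|/n_i\le\sigma_i$ and $\|\Gamma_i\|_{\rm HS}/n_i\le\rho_i$.
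- (A3) The curves are Gaussian.
- (A4) For some $K$, all $i$ and all $u$, we have $\mathrm E\langle X_{i1}-\eta_i,u\rangle^4\le K\langle u,\Gamma_iu\rangle^2$.

**Remark 1 (On the Assumptions).** We assume (A1) and (A2) throughout, and (A3) or (A4) only where stated. Condition (A2) is notation, and the test does not use $\sigma_i$ or $\rho_i$. One can always pass to *common bounds* $\sigma_i\equiv\sigma$ and $\rho_i\equiv\rho$ by taking maxima. This does not require homoscedasticity.

### 2.3 Detectability Indices

Put $\sigma(b)=\sum_ib_i^2\sigma_i$ and $\rho(b)=\sum_ib_i^2\rho_i$. For non-zero $h,b\in\mathcal C$, define
$$D(h,b)=\frac{\langle\eta_h,\eta_b\rangle^2}{\sigma(h)\|\eta_b\|^2+\rho(h)\rho(b)},\qquad D(h)=\max_{b}D(h,b),\qquad D_0(h)=D(h,h).$$
The quantity $D(h,b)$ is a squared signal-to-noise ratio for testing $\eta_h$ in the estimated direction of $\eta_b$.

Let $G$ be the symmetric operator on $\mathcal C$ with $b^\top Gb=\|\eta_b\|^2$. It is determined by the distances $\|\eta_i-\eta_j\|$. For common bounds and $|h|=1$, maximizing the Rayleigh quotient gives
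$$D(h)=h^\top\psi(G)h,\qquad D_0(h)=\psi(h^\top Gh),\qquad \psi(t)=\frac{t^2}{\sigma t+\rho^2}.\tag{1}$$
Thus the loss of marginal tests is the gap in Jensen's inequality for the convex function $\psi$.

## 3. Projected Hotelling's $T^2$-Test

We learn subspaces from all groups and test each contrast within them.

**Algorithm 1.** Let $\alpha\in(0,1)$, $m_i=\lfloor n_i/4\rfloor$ and $\nu=\min_i m_i$.

1. Take three disjoint subsamples of size $m_i$ from group $i$, with means $\hat\eta_i^{(1)},\hat\eta_i^{(2)},\hat\eta_i^{(3)}$. From the remaining curves, form $\nu$ disjoint blocks of size $\lfloor m_i/\nu\rfloor$, with means $Y_{i1},\dots,Y_{i\nu}$.
2. Let $\hat G$ be the symmetric operator on $\mathcal C$ with $b^\top\hat Gb=\langle\hat\eta_b^{(1)},\hat\eta_b^{(2)}\rangle$. For $r\ge1$, let $\mathcal U_r$ be the span of eigenvectors for its $r$ largest eigenvalues. When testing $h=h_\ell$, let $\mathcal U_0=\operatorname{span}(h)$.
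3. For $0\le r<\min(k,\nu)$, put $V_r=\{\hat\eta^{(3)}_b:b\in\mathcal U_r\}$. With $Y_j=\sum_ih_iY_{ij}$, compute
$$T^2_{\ell,r}=\sup_{u\in V_r}\frac{\nu\langle u,\bar Y\rangle^2}{s^2(u)},$$
where $s^2(u)$ is the sample variance of $\langle u,Y_1\rangle,\dots,\langle u,Y_\nu\rangle$. Here $0/0=0$ and $a/0=\infty$ for $a>0$.
4. Let $q$ be the rank of the form $s^2$ on $V_r$. Reject $\mathcal H_{0,\ell}$ if, for some $r$, the ratio $T^2_{\ell,r}/(\nu-1)$ exceeds the upper $\alpha/(kL)$-quantile of $\chi^2_q/\chi^2_{\nu-q}$. The two chi-square variables are independent, and $\chi_0^2=0$.

The blocks are a simple form of Scheffé's device for the Behrens–Fisher problem [22]. The candidate $r=0$ is a cross-statistic in the sense of Kim and Ramdas [13]. The other candidates borrow directions from the remaining contrasts.

**Theorem 1.** Under (A3), Algorithm 1 has FWER at most $\alpha$ for all means and covariances. Under (A4) with $k,L,K$ fixed, its FWER is at most $\alpha+o(1)$ as $n\to\infty$, uniformly over all such distributions.

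For $\beta\in(0,1)$, put $y=\log(4/\beta)$ and $x=y+\log(kL/\alpha)$. Let $\kappa=1$ if $\rho_i/\sigma_i$ does not depend on $i$, and $\kappa=y$ otherwise.

**Theorem 2.** Let $h=h_\ell$. Under (A3), Algorithm 1 rejects $\mathcal H_{0,\ell}$ with probability at least $1-\beta$ in each of the following cases.

**(a)** $n\ge Cx$ and $D_0(h)\ge Cx$.

**(b)** $n\ge C(k+x)$ and $D(h)\ge C(\kappa x+\sqrt{kx})$.

**(c)** The bounds are common, $|h|=1$, $n\ge C(r+x)$ and $D(h)\ge C(x+\sqrt{rx})$. Moreover, for some $t\ge C\{\sqrt{k+y}\,\rho+(k+y)\sigma\}$, at most $r$ eigenvalues of $G$ exceed $t/4$, and the eigenvalues in $[t,\infty)$ contribute at least half of $h^\top\psi(G)h$.

Without (A3), the conclusion holds if $n\ge4k$ and $D(h)$ exceeds a constant depending only on $k,L,\alpha,\beta$.

Replacing $\beta$ by $\beta/L$ shows that all hypotheses satisfying one of the resulting conditions are rejected simultaneously with probability at least $1-\beta$.

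## 4. Optimality at Every Configuration

Let $[\eta]$ be the set of all configurations with the same pairwise distances as $\eta$. We allow a competing test to know these distances and the covariances. It does not know how the configuration is positioned in $L^2(\mathcal T)$. Let $\mathrm{kl}$ denote the Kullback–Leibler divergence between Bernoulli laws.

**Theorem 3.** Assume (A3), and consider either of the following settings.

- (i) The $\Gamma_i$ are positive multiples of an arbitrary non-zero covariance operator, and (A2) holds with equality.
- (ii) The numbers $0<\sigma_i\le\rho_i$ are arbitrary, and the $\Gamma_i$ are the operators (4) in the supplement, which satisfy (A2).

Let $\eta$ be any configuration. Let $\pi$ be the infimum over $[\eta]$ of the power of any level-$\alpha$ test of $\eta_h=0$. Then $\pi\le\alpha$ or
$$\mathrm{kl}(\pi,\alpha)\le 8D(h)+\sqrt{D(h)}.$$
For marginal tests, the same holds with $D_0(h)$ in place of $D(h)$.

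In particular, power $1/2$ at a level $\alpha\le1/10$ requires $D(h)\ge c\log(1/\alpha)$. Every multiple test with FWER at most $\alpha$ induces such a test. Hence Theorems 2 and 3 match up to constants in every fixed design. The bound for marginal tests also applies to stepwise procedures that reject a hypothesis only if an unadjusted marginal test does.

**Remark 2.** Take three groups of size $n$ with covariance $\Gamma$, and orthonormal contrasts $h,b$. Suppose that $\eta_h=\varepsilon f$ and $\eta_b=Mf$, where $\|f\|=1$ and $M\ge\varepsilon>0$. Apart from the condition $n\ge12$, the required sample sizes have the orders
$$\frac{\|\Gamma\|}{\varepsilon^2}+\frac{\|\Gamma\|_{\rm HS}}{\varepsilon M}\quad\text{for the best test},\qquad \frac{\|\Gamma\|_{\rm HS}}{\varepsilon^2}\quad\text{for the best marginal test}.$$
Their ratio is unbounded. A single strong effect elsewhere reduces the functional problem to one of scalar difficulty.

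## 5. All-Pairs Comparisons of Many Groups

Many weak effects can replace one strong effect, although the test must then find the useful combinations of groups. Consider all pairwise contrasts, Gaussian curves and common bounds $\sigma\le\rho$. Let $\mathcal M(r,\tau)$ consist of the configurations for which $G$ has rank at most $r$ and all its non-zero eigenvalues are at least $\tau>0$.

Fix $\beta\in(0,1/2]$. Let $\varepsilon_*$ be the infimum of all $\varepsilon$ for which some multiple test has the following two properties under all covariances satisfying the bounds:

- Its FWER is at most $\alpha$ at every configuration.
- On $\mathcal M(r,\tau)$, it rejects each pair with $\|\eta_i-\eta_j\|\ge\varepsilon$ with probability at least $1-\beta$.

**Theorem 4.** Let $\alpha\le1/10$, $x=\log(k/\alpha)$, $k\ge C$, $1\le r\le k/4$ and $n\ge C(r+x)$. With constants depending only on $\beta$,
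$$\varepsilon_*^2\asymp\begin{cases}\sigma x+\rho\sqrt x,&\tau\le c\sqrt k\,\rho,\\[4pt] \min\Big\{\sigma x+\rho\sqrt x,\ \big(\sigma+\rho^2/\tau\big)\big(x+\sqrt{rx}\big)\Big\},&\tau\ge C(\sqrt k\,\rho+k\sigma).\end{cases}$$
Algorithm 1 attains both rates without knowing $r,\tau,\sigma,\rho$. It even rejects all pairs with this order of separation simultaneously, with probability at least $1-\beta$.

If $k\le\rho^2/\sigma^2$, the two ranges of $\tau$ are only a constant factor apart. For $r=1$ and $x\le k$, the squared separation then drops by a factor of order $\sqrt{k/x}$ between them. This is a testing counterpart of the spectral transition in spiked matrices [3].

**Remark 3.** Let the groups form two clusters of equal size. Algorithm 1 rejects all false hypotheses with probability at least $1-\beta$ once the squared distance between the clusters exceeds $C(\sigma x+\rho\sqrt{x/k})$. For fixed $\alpha$, this is the order of the threshold for exact clustering [1, 21]. Here it is reached with an error guarantee that also holds when there are no clusters.

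## 6. Fixed Covariance Functions

For fixed covariances, the ratios $\|\Gamma_i\|_{\rm HS}/\|\Gamma_i\|$ are fixed, so the gain in Remark 2 is bounded. Whitening makes it unbounded. Set aside $\lfloor n_i/2\rfloor$ curves of each group, and let $\hat S$ be the sum of their $k$ sample covariance operators. Apply $(\hat S+\lambda_n)^{-1/2}$ to the other curves and run Algorithm 1. Such regularization is familiar from two-sample testing, see for example [11]. Theorem 1 applies conditionally on $\hat S$, provided $n\ge16$.

**Theorem 5.** Assume (A3), and fix the contrasts and the covariances. Put $S=\sum_i\Gamma_i$. Suppose that $\eta_b=\Delta\ne0$ for a fixed contrast $b$ and a fixed curve $\Delta$, and that $\eta_{h_\ell}=\varepsilon_n\Delta$. Let $0<\lambda_n\le1$ satisfy $\operatorname{tr}\{S(S+\lambda_n)^{-1}\}\le c_kn$ for large $n$, where $c_k>0$ depends only on $k$. Then the whitened test rejects $\mathcal H_{0,\ell}$ with probability tending to one if
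$$n\varepsilon_n^2\,\langle\Delta,(S+\lambda_n)^{-1}\Delta\rangle\to\infty .$$

By dominated convergence, $\lambda_n=1/n$ is always allowed. Thus some sequence $\varepsilon_n=o(n^{-1/2})$ is detected whenever $\Delta$ lies outside the range of $S^{1/2}$. For equal covariances, this is the condition for near-perfect classification of Delaigle and Hall [10].

To obtain exact rates, take three Gaussian groups of size $n$ and a common covariance $\Gamma$ with eigenpairs $(\gamma_j,e_j)$. Assume that $\gamma_j\asymp j^{-a}$ with $a>1$. Let $h=(1,-1,0)^\top/\sqrt2$ be one of the tested contrasts, and let $b=(1,1,-2)^\top/\sqrt6$. For $0<s<1/2$ and unknown signs $\omega_j\in\{-1,1\}$, suppose that
$$\eta_b=\Delta=\sum_j\omega_j\,\gamma_j^{1/2}j^{(s-1)/2}e_j,\qquad \eta_h=\varepsilon_n\Delta,\qquad\varepsilon_n>0 .$$

**Theorem 6.** In this model, the following statements hold.

**(a)** If $\varepsilon_nn^{(1+s)/2}\to\infty$, the whitened test with $\lambda_n=C_0n^{-a}$ has power tending to one for all signs. Here $C_0$ is a sufficiently large constant depending on $\Gamma$.

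**(b)** If $\varepsilon_nn^{(1+s)/2}\to0$, every test of asymptotic level $\alpha$ that depends only on the $L^2$-distances between the labelled curves has power at most $\alpha+o(1)$.

**(c)** If $\varepsilon_nn^{1/2}\to0$, then for every marginal test of asymptotic level $\alpha$ there are signs for which the limit inferior of its power is at most $\alpha$. This holds even if the test knows $\Gamma$.

The whitened test uses only inner products of differences of curves, so it belongs to the class in (b). Its rate approaches $n^{-3/4}$ as $s\uparrow1/2$, whereas marginal tests cannot improve on $n^{-1/2}$.

## 7. Discussion and Outlook

The power available for a functional contrast depends on the geometry of all group means. The index $D(h)$ describes this dependence, and one multiple test exploits it without making error control depend on any assumed relation between the effects.

Our optimality statements hold up to constants, and we have not studied finite-sample power numerically. Sample splitting has a cost, so mGPH may well be more powerful when there is nothing to borrow. Running both procedures at level $\alpha/2$ retains asymptotic FWER control wherever both are valid.

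Several questions remain open. Theorem 4 leaves a wider window for $\tau$ when $k\gg\rho^2/\sigma^2$. The sharp rate in Theorem 6 uses a value of $\lambda_n$ that depends on the eigenvalue decay. Finally, a hypothesis with several rows can be rejected whenever one of its rows is rejected, but our lower bounds concern single contrasts.

# Supplement

## S1. Auxiliary Theorems

We use the following published results.

**(F1)** [2, Theorem 5.2.2] For $\nu>q$ i.i.d. $N_q(\mu,\Sigma)$ vectors with $\Sigma$ invertible, Hotelling's statistic satisfies $T^2/(\nu-1)\sim\chi_q^2(\lambda)/\chi^2_{\nu-q}$. Numerator and denominator are independent, and $\lambda=\nu\mu^\top\Sigma^{-1}\mu$.

**(F2)** [16, Lemma 1; 5, Lemma 8.1] For $\xi\sim N(0,Q)$ and $z>0$, each of the following inequalities fails with probability at most $e^{-z}$:
$$\|\xi\|^2-\operatorname{tr}Q\le2\sqrt z\|Q\|_{\rm HS}+2z\|Q\|,\qquad \|\xi\|^2-\operatorname{tr}Q\ge-2\sqrt z\|Q\|_{\rm HS},$$
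$$\chi_q^2(\lambda)\ge q+\lambda-2\sqrt{(q+2\lambda)z}.$$
The first implies $\|\xi\|^2\le2\operatorname{tr}Q+3z\|Q\|$. For an independent copy $\xi'$, polarization gives $|\langle\xi,\xi'\rangle|\le2\sqrt z\|Q\|_{\rm HS}+z\|Q\|$ with probability at least $1-4e^{-z}$.

**(F3)** [7, Theorem II.13] With probability at least $1-2e^{-z^2/2}$, the singular values of a standard Gaussian $d\times q$ matrix, $q\le d$, lie within $\sqrt q+z$ of $\sqrt d$.

**(F4)** [14, Theorem 9] Let $\hat Q$ be the empirical second-moment operator of $m$ i.i.d. $N(0,Q)$ elements, where $\|Q\|\le1$. For $z\ge1$ and $w=(\operatorname{tr}Q+z)/m$, we have $\|\hat Q-Q\|\le C(\sqrt w+w)$ with probability at least $1-e^{-z}$.

We also use the following consequence of Jensen's inequality. If $P$ is the mixture of $N(\theta,I)$ over a random $\theta$, and $\theta'$ is an independent copy of $\theta$, then
$$\mathrm{KL}(P\,\|\,N(0,I))\le\log\mathrm E\exp\langle\theta,\theta'\rangle.\tag{2}$$

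**Lemma S1.** Let $P_m=\frac12N(m,I)+\frac12N(-m,I)$, and let $m^0$ be the orthogonal projection of $m$ onto a subspace. Then $\mathrm{KL}(P_m\|P_{m^0})\le|m-m^0|^2|m|^2$.

*Proof.* The density of $P_m$ with respect to $N(0,I)$ is $e^{-|m|^2/2}\cosh\langle m,\cdot\rangle$. The functional $\langle m^0,\cdot\rangle$ has the same law under $P_m$ and $P_{m^0}$. Hence the divergence equals $F(|m|^2)-F(|m^0|^2)$, where
$$F(t)=\mathrm E\log\cosh(t+\sqrt t\,g)-t/2,\qquad g\sim N(0,1).$$
Gaussian integration by parts gives
$$F'(t)=\mathrm E\tanh(t+\sqrt t\,g)-\tfrac12\mathrm E\tanh^2(t+\sqrt t\,g)\le t,$$
because $\tanh$ is odd and 1-Lipschitz. Since $|m|^2-|m^0|^2=|m-m^0|^2$, the claim follows. ∎

## S2. Proofs

Write $Q_b=\operatorname{Cov}(\hat\eta_b^{(3)})$ and $R_h=\operatorname{Cov}(\bar Y)$. Since $m_i\ge n_i/8$ and $\nu\lfloor m_i/\nu\rfloor\ge n_i/16$, we have
$$\|Q_b\|\le8\sigma(b),\quad\|Q_b\|_{\rm HS}\le8\rho(b),\quad\|R_h\|\le16\sigma(h),\quad\|R_h\|_{\rm HS}\le16\rho(h).$$

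**Proof of Theorem 1.** Condition on the three subsamples, which fixes $V_r$. Under $\mathcal H_{0,\ell}$, the $Y_j$ are i.i.d. and centred. Their projections on directions of variance zero vanish almost surely. Removing these directions leaves an ordinary Hotelling statistic in a dimension $q_0<\nu$.

Under (A3), $q=q_0$ almost surely. By (F1), each candidate rejects with probability at most $\alpha/(kL)$, and a union bound proves the first claim.

Under (A4), every non-degenerate projection of $Y_j$ has kurtosis at most $\max(K,3)$. Standardize the $q_0\le k-1$ coordinates to have identity covariance. Along any sequence of distributions and subspaces with constant $q_0$, the sample covariance tends to the identity in probability, and Lyapunov's theorem applies to the mean. Thus $\mathrm P(q=q_0)\to1$ and $T^2_{\ell,r}\to\chi^2_{q_0}$ in distribution. The critical values for $T^2_{\ell,r}$ converge to the corresponding chi-square quantile. Each conditional rejection probability is therefore at most $\alpha/(kL)+o(1)$ uniformly. ∎

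For Theorem 2 we need three lemmas, all under (A3). Define the noncentrality
$$\Lambda_r=\sup_{u\in V_r}\frac{\langle u,\eta_h\rangle^2}{\langle u,R_hu\rangle}.$$

**Lemma S2.** If $\nu\ge C(r+x)$ and $\Lambda_r\ge C(x+\sqrt{rx})$, then candidate $r$ rejects with conditional probability at least $1-e^{-x}$.

*Proof.* If $\Lambda_r=\infty$, then $T^2_{\ell,r}=\infty$ almost surely. Otherwise (F1) applies with $1\le q\le\max(r,1)$ and $\lambda=\Lambda_r$. Put $z=x+1$ and $d=\nu-q$, so that $d\ge\max(q,100z)$.

The level is at least $e^{-x}>2e^{-z}$. By (F2), the critical value is therefore at most
$$\frac{q+2\sqrt{qz}+2z}{d-2\sqrt{dz}}.$$
With probability at least $1-2e^{-z}$, we also have
$$\frac{T^2_{\ell,r}}{\nu-1}\ge\frac{q+\lambda/2-2\sqrt{qz}-4z}{d+2\sqrt{dz}+2z}.$$
The ratio of the two denominators is at most $1+6\sqrt{z/d}\le2$, and $q\sqrt{z/d}\le\sqrt{qz}$. Thus $\lambda/2>12\sqrt{qz}+8z$ suffices for rejection. ∎

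**Lemma S3.** Condition on the first two subsamples. If $\eta_h\neq0$ and a non-zero $b\in\mathcal U_r$ satisfies
$$\langle\eta_h,\eta_b\rangle^2\ge64\,y\,\sigma(b)\|\eta_h\|^2,\tag{3}$$
then $\Lambda_r\ge cD(h,b)$ with probability at least $1-2e^{-y}$.

*Proof.* Take $u=\hat\eta_b^{(3)}\sim N(\eta_b,Q_b)$. By (3) and the Gaussian tail bound, $|\langle u,\eta_h\rangle|\ge|\langle\eta_b,\eta_h\rangle|/2$ with probability at least $1-e^{-y}$.

Next use (F2) and $\operatorname{tr}(R_hQ_b)\le\|R_h\|_{\rm HS}\|Q_b\|_{\rm HS}$. With probability at least $1-e^{-y}$,
$$\langle u,R_hu\rangle\le C\{\sigma(h)\|\eta_b\|^2+\rho(h)\rho(b)+y\,\sigma(h)\sigma(b)\}.$$
By (3) and the Cauchy–Schwarz inequality, $y\sigma(b)\le\|\eta_b\|^2$. The last term is therefore absorbed by the first. ∎

The next lemma uses a relative version of the argument of Davis and Kahan [8].

**Lemma S4.** In case (c) of Theorem 2, where we may assume $r\le k-1$, with probability at least $1-e^{-y}$ some $b\in\mathcal U_r$ satisfies $D(h,b)\ge D(h)/3$.

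*Proof.* Put $E=\hat G-G$, $T=G+tI$, $\hat T=\hat G+tI$ and $\theta=1/100$. For fixed $b$,
$$b^\top Eb=\langle\eta_b,\xi+\xi'\rangle+\langle\xi,\xi'\rangle$$
with independent $\xi,\xi'\sim N(0,Q_b)$. If $b^\top Tb=1$, then $\|\eta_b\|\le1$ and $|b|^2\le1/t$. By (F2), with probability at least $1-6e^{-z}$,
$$|b^\top Eb|\le C\big\{\sqrt{z\sigma/t}+(\sqrt z\rho+z\sigma)/t\big\}.$$
Apply this with $z=3k+y$ to $b=T^{-1/2}v$, where $v$ runs through a $1/4$-net of the unit sphere of $\mathcal C$ with at most $9^{k-1}$ points. The condition on $t$ yields $\|T^{-1/2}ET^{-1/2}\|\le\theta$ with probability at least $1-e^{-y}$. We work on this event.

Let $P$ be the spectral projection of $G$ for $[t,\infty)$, and $\hat P$ that of $\hat G$ for $(-\infty,t/2)$. Every non-zero $b\in\ker\hat P$ satisfies $b^\top Gb>t|b|^2/4$. Hence $\dim\ker\hat P\le r$ and $\ker\hat P\subset\mathcal U_r$. Moreover,
$$\hat PP=\hat T\hat PPT^{-1}-\hat PEPT^{-1}.$$
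The first term has norm at most $\frac34\|\hat PP\|$. The second has norm at most $\theta\|\hat PT^{1/2}\|\,\|T^{-1/2}P\|\le\theta$. Thus $\|\hat PP\|\le4\theta$.

Equip $\mathcal C$ with the inner product induced by $M=\sigma G+\rho^2I$, and put $b_*=M^{-1}Gh$. Then
$$D(h,b)=\langle b,b_*\rangle_M^2/\|b\|_M^2,\qquad D(h)=\|b_*\|_M^2 .$$
By assumption, $b_1=Pb_*$ satisfies $\|b_1\|_M^2\ge D(h)/2$. The vector $e=\hat Pb_1$ satisfies $e^\top Ge\le t|e|^2$, so
$$\|e\|_M^2\le16\theta^2(\sigma t+\rho^2)|b_1|^2\le16\theta^2\|b_1\|_M^2 .$$
For $b=b_1-e\in\mathcal U_r$, it follows that
$$D(h,b)\ge\Big(\frac{1-4\sqrt2\,\theta}{1+4\theta}\Big)^2\|b_1\|_M^2\ge D(h)/3.\qquad∎$$

**Proof of Theorem 2.** The Cauchy–Schwarz inequality gives $D(h,b)\le\|\eta_h\|^2/\sigma(h)$ for every $b$. In case (a), condition (3) therefore holds for $b=h$. Lemmas S2 and S3 then apply to candidate $0$.

In case (b), take $r=k-1$ and a maximizer $b$ of $D(h,\cdot)$. In case (c), take $b$ from Lemma S4. In both cases $b\in\mathcal U_r$ and $D(h,b)\ge C_1(\kappa x+\sqrt{rx})$, where $C_1$ is as large as we wish. If (3) holds, Lemmas S2 and S3 apply to candidate $r$. If (3) fails, then
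$$64\,y\,\sigma(b)\|\eta_h\|^2>\langle\eta_h,\eta_b\rangle^2\ge C_1\kappa x\,\rho(h)\rho(b).$$
There are two possibilities.

- If $\kappa=y$, then $\|\eta_h\|^2\ge C_1x\rho(h)/64$. Hence $D_0(h)\ge\|\eta_h\|^2/(2\rho(h))\ge C_1x/128$.
- If $\rho_i/\sigma_i$ is constant, then $x\ge y$ gives $\|\eta_h\|^2\ge\rho(h)^2/\sigma(h)$. Hence $D_0(h)\ge\|\eta_h\|^2/(2\sigma(h))\ge C_1x/2$.

Either way, the argument for (a) applies. The total failure probability is at most $3e^{-y}+e^{-x}\le\beta$.

Without (A3), we use candidate $k-1$. Its critical value for $T^2_{\ell,k-1}$ is bounded in terms of $k,L,\alpha$, uniformly in $\nu\ge k$. Fix a large $M=M(\beta)$, and suppose that $D(h)\ge M^2$. If a maximizer $b$ violates $\langle\eta_h,\eta_b\rangle^2\ge M\sigma(b)\|\eta_h\|^2$, then $\|\eta_h\|^2\ge D(h)\rho(h)/M$. In that case $b=h$ satisfies this inequality, and $D_0(h)\ge D(h)/(2M)$.

So in all cases the inequality holds for some $b$ with $D(h,b)\ge D(h)/(2M)$. Put $u=\hat\eta_b^{(3)}$. Chebyshev's and Markov's inequalities give
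$$\lambda:=\frac{\langle u,\eta_h\rangle^2}{\langle u,R_hu\rangle}\ge \frac{c\,D(h)}{M^2}$$
with probability at least $1-C/M$. Since $\mathrm E[s^2(u)\mid u]=\nu\langle u,R_hu\rangle$, the same inequalities give $T^2_{\ell,k-1}\ge\lambda/(4M)$ with conditional probability at least $1-4/\lambda-1/M$. This proves the last claim. ∎

The next proof uses the random-sign prior of signal detection [15] for one direction that is shared by all groups.

**Proof of Theorem 3.** We may assume $\eta_h\ne0$. In setting (ii), take orthonormal functions $e_0,\dots,e_N$ and put
$$\frac{\Gamma_i}{n_i}=\frac{\sigma_i}2\,e_0\otimes e_0+\frac{\rho_i}{2\sqrt N}\sum_{j=1}^Ne_j\otimes e_j,\tag{4}$$
where $N\ge\max_i\rho_i^2/\sigma_i^2$. In setting (i), suppose first that $\rho_i^2\ge2\sigma_i^2$. In both cases the operators $\Gamma_i/n_i$ have common eigenfunctions $e_0,\dots,e_N$. The corresponding eigenvalues are $a_i\ge\sigma_i/2$ and $\rho_i\mu_1,\dots,\rho_i\mu_N$, where $\mu_j>0$ and $\sum_j\mu_j^2\ge1/4$.

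*Splitting the contrast.* Let $b_1,\dots,b_{k-1}$ be a basis of $\mathcal C$ that is orthonormal for the form $\rho(\cdot)$. Put $A=\sum_j\eta_{b_j}\otimes\eta_{b_j}$. Then
$$\langle f,Af\rangle=\max_b\frac{\langle f,\eta_b\rangle^2}{\rho(b)},\qquad D(h)=\big\langle\eta_h,A\{\sigma(h)A+\rho(h)\}^{-1}\eta_h\big\rangle .$$
Decompose $\eta_h=\delta_0+\delta_1$, where $\delta_0$ is the spectral part on which $\sigma(h)A>\rho(h)$. It follows that
$$\frac{\|\delta_0\|^2}{\sigma(h)}+\frac{\langle\delta_1,A\delta_1\rangle}{\rho(h)}\le2D(h).\tag{5}$$
Let $f_0,f_1$ be the normalized versions of $\delta_0,\delta_1$. A vanishing component is omitted in what follows. Write $\eta_i=p_if_0+q_if_1+w_i$ with $w_i\perp f_0,f_1$. Then $h^\top p=\|\delta_0\|$, $h^\top q=\|\delta_1\|$ and $\sum_ih_iw_i=0$.

After a common translation we may assume $\sum_iq_i/\rho_i=0$. Then $(q_i/\rho_i)_i$ is a contrast, and so $\sum_iq_i^2/\rho_i=\langle f_1,Af_1\rangle$.

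*The two mixtures.* Put $\pi_j=\mu_j^2/\sum_l\mu_l^2$ and $v=\sum_{j=1}^N\omega_j\pi_j^{1/2}e_j$, with independent uniform signs $\omega_j$. Let $(w_i')$ be the image of $(w_i)$ under a fixed linear isometry into the orthogonal complement of $e_0,\dots,e_N$. For all signs, the configuration $(p_ie_0+q_iv+w_i')_i$ belongs to $[\eta]$. It satisfies the null hypothesis once $p$ and $q$ are replaced by
$$p_i^0=p_i-\frac{a_ih_i\,h^\top p}{\sum_la_lh_l^2},\qquad q_i^0=q_i-\frac{\rho_ih_i\,h^\top q}{\rho(h)} .$$

The group means are sufficient. Under both mixtures, their coordinates along $e_0,\dots,e_N$ and the remaining component are independent. The remaining component has the same law under both.

Coordinate $e_0$ contributes at most $\|\delta_0\|^2/\sigma(h)$ to the divergence. After standardization, coordinate $e_j$ has the law $P_m$ of Lemma S1, with $m_i=(\pi_j/\mu_j)^{1/2}q_i/\sqrt{\rho_i}$. Under the null mixture, $m$ is replaced by its projection orthogonal to $(\sqrt{\rho_i}h_i)_i$. By Lemma S1 and (5), the total divergence is at most
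$$\frac{\|\delta_0\|^2}{\sigma(h)}+\sum_j\frac{\pi_j^2}{\mu_j^2}\cdot\frac{\|\delta_1\|^2\langle f_1,Af_1\rangle}{\rho(h)}\le8D(h).$$

*The remaining case of (i).* If $\rho_i^2<2\sigma_i^2$, rotate the configuration so that $\eta_h$ is parallel to a leading eigenfunction. Subtracting $\sigma_ih_i\eta_h/\sigma(h)$ from $\eta_i$ gives a null configuration at divergence $z/2$, where $z=\|\eta_h\|^2/\sigma(h)$. Since $D(h)\ge D_0(h)\ge z^2/(z+2)$, we have $z\le D(h)+\sqrt{2D(h)}$.

In all cases, the data-processing inequality proves the first claim.

*Marginal tests.* The configuration $\eta_i^\circ=\rho_ih_i\eta_h/\rho(h)$ satisfies $\eta_h^\circ=\eta_h$ and $\eta_b^\circ=c_b\eta_h$ with $c_b^2\le\rho(b)/\rho(h)$. Its index $D$ therefore equals $D_0(h)$. The power of a marginal test depends only on the value of the contrast, and this value ranges over the same sphere on $[\eta]$ and on $[\eta^\circ]$. Apply the first claim to $\eta^\circ$. ∎

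**Proof of Theorem 4.**

*Upper bounds.* Apply Theorem 2 with $\beta/L$ in place of $\beta$, where $L\le k^2$. Its logarithmic terms are then at most $Cx$, and $y\le Ck$. Case (a) gives the rate $\sigma x+\rho\sqrt x$. On $\mathcal M(r,\tau)$, formula (1) gives $D(h)\ge\|\eta_h\|^2/(\sigma+\rho^2/\tau)$. Case (c) with $t=\tau$ then gives the other rate.

*Reduction for the lower bounds.* Rescale so that $\sigma=1$, and put $d=\lfloor\rho^2\rfloor\ge\rho^2/2$. Let every $\Gamma_i/n_i$ be the projection onto the same $d$-dimensional subspace, which we identify with $\mathbb R^d$.

Let $h_1,\dots,h_J$ be the unit contrasts of $J=\lfloor k/4\rfloor$ disjoint pairs. The contrasts supported on the other groups form a space $\mathcal W$ of dimension $m\ge k/4$. Consider the $k\times d$ mean matrices
$$\Theta_0=\sqrt\tau\,UV^\top,\qquad\Theta_j=(\sqrt\tau\,U+\varepsilon h_ja^\top)V^\top .$$
Here $U$ has $q\le r$ orthonormal columns in $\mathcal W$, the matrix $V$ is $d\times q$, and $a\in\mathbb R^q$ is a unit vector. These objects may be random. Let $P_0,\dots,P_J$ be the resulting laws.

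If the smallest singular value of $V$ is at least $1/2$, then $\Theta_j\in\mathcal M(r,\tau/4)$ and pair $j$ has distance at least $\varepsilon/2$. This event will have probability at least $0.99$. Replacing $\tau$ by $4\tau$ affects only constants.

Let $W$ and $Z_j$ be the components of the group means along $\mathcal W$ and $h_j$. The law of $W$ is the same under all $P_j$. Under $P_0$ and given $W$, the likelihood ratios $L_j=dP_j/dP_0$ are therefore independent with mean one, since $L_j$ is a function of $(W,Z_j)$.

Let $\mathcal R$ be the event that one of the $J$ pairs is rejected, so that $P_0(\mathcal R)\le\alpha$. Put $B=\sqrt{J/\alpha}$. The average of the variables $L_j\mathbf 1\{L_j\le B\}$ has conditional mean at most one and conditional variance at most $B/J$. Also $\mathrm E_j(\log L_j)_+\le\mathcal K+1$, where $\mathcal K=\mathrm{KL}(P_j\|P_0)$. The Cauchy–Schwarz and Markov inequalities give
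$$\frac1J\sum_jP_j(\mathcal R)\le\alpha+\sqrt{\alpha B/J}+\frac{\mathcal K+1}{\log B}.$$
For large $k$, the right-hand side is below $0.4$ whenever
$$\mathcal K\le1+x/100.\tag{6}$$
This rules out power $1/2$. We verify (6) with three choices of $(U,V,a)$.

*Choice I.* Take $q=1$ and fixed unit vectors. Then $\mathcal K=\varepsilon^2/2$.

*Choice II.* This is the second-moment argument for spiked matrices, see [4]. Take $q=1$ and $a=1$. Let $U$ and $V$ be independent normalized vectors of uniform signs, in an orthonormal basis of $\mathcal W$ and in $\mathbb R^d$. If $P_*$ is the law of pure noise, then $\mathcal K=\mathrm{KL}(P_j\|P_*)-\mathrm{KL}(P_0\|P_*)$. For $\tau^2\le md/4$, inequality (2) and the sub-Gaussian bound for sums of signs give
$$\mathcal K\le\log\mathrm E\,e^{(\tau\langle U,U'\rangle+\varepsilon^2)\langle V,V'\rangle}\le\frac{\varepsilon^4}d+\log\mathrm E\,e^{\tau^2\langle U,U'\rangle^2/d}\le\frac{\varepsilon^4}d-\frac12\log\Big(1-\frac{2\tau^2}{md}\Big).$$
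Thus $\mathcal K\le\varepsilon^4/d+1$. Choices I and II prove $\varepsilon_*^2\ge c(x+\sqrt{dx})$ in the first range.

*Choice III.* Fix $U$. Let $V$ have i.i.d. $N(0,1/d)$ entries, and let $a$ be an independent normalized vector of uniform signs. By (F3), the condition on $V$ holds if $q\le d/C_1$ for a large absolute constant $C_1$.

Put $\vartheta=\tau/(\tau+d)$. The matrix $\hat V=\mathrm E[V\mid W]$ has i.i.d. $N(0,\vartheta/d)$ entries. Under $P_j$,
$$Z_j\mid W,a\ \sim\ N\big(\varepsilon\hat Va,(1+v)I_d\big),\qquad v=\varepsilon^2(1-\vartheta)/d .$$
The expected log-ratio of the densities of $N(0,(1+v)I_d)$ and $N(0,I_d)$ at $Z_j$ is
$$\frac d2\{v-\log(1+v)\}+\frac{v\varepsilon^2\vartheta}{2(1+v)}\le\frac{\varepsilon^4}d .$$
It remains to bound the expected divergence of the law of $Z_j$ given $W$ from $N(0,(1+v)I_d)$. By convexity, it is at most $\varepsilon^2\vartheta/2$. By (2), it is also at most $\varepsilon^4\mathrm E\|\hat V\|^4/(2q)$. Hence (F3) yields
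$$\mathcal K\le\varepsilon^4/d+C\min\{\vartheta\varepsilon^2,\ \vartheta^2\varepsilon^4/q\}.\tag{7}$$

Now let $\varepsilon^2=c\min\{x+\sqrt{dx},\,(x+\sqrt{rx})/\vartheta\}$ with $c$ small. If $d\le C_1x$, use Choice I. Otherwise $\varepsilon^4/d\le4c^2x$, and we use Choice III with $q=\min(r,\lfloor d/C_1\rfloor)$.

If $q=r$, the minimum in (7) is at most $2cx$ for $r\le x$, and at most $4c^2x$ for $r>x$. If $q<r$, it is at most $2C_1\varepsilon^4/d$. Thus (6) holds in all cases. ∎

**Proof of Theorem 5.** Apply (F4), with $z$ a small multiple of $n$, to the covariances $(S+\lambda_n)^{-1/2}\Gamma_i(S+\lambda_n)^{-1/2}$. Their norms are at most one and their traces at most $c_kn$. Estimating the group mean only removes one degree of freedom. For small $c_k$, with probability tending to one,
$$\tfrac12(S+\lambda_n)\preceq\hat S+\lambda_n\preceq2(S+\lambda_n).$$

Condition on such an $\hat S$. The whitened covariances have norms at most $2$ and traces at most $2c_kn$. We may therefore take $\sigma=C/n$ and $\rho=C/\sqrt n$. The whitened $\Delta$ has squared norm
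$$E_n\ge\tfrac12\langle\Delta,(S+\lambda_n)^{-1}\Delta\rangle,$$
which is bounded away from zero. With a constant depending on $h_\ell$ and $b$,
$$D(h_\ell,b)\ge c\,n\varepsilon_n^2E_n^2/(E_n+1)\to\infty .$$
Theorem 2(b) then applies for every fixed $\beta$ and all large $n$. ∎

**Proof of Theorem 6.** In this proof, constants may depend on $\Gamma$ and $s$.

(a) For small $\lambda$, the eigenvalue decay gives
$$\operatorname{tr}\{S(S+\lambda)^{-1}\}\le C\lambda^{-1/a},\qquad\langle\Delta,(S+\lambda)^{-1}\Delta\rangle\ge c\lambda^{-s/a}.$$
Apply Theorem 5.

(b) Let $t_n=\varepsilon_nn^{(1+s)/2}\to0$ and $N=3n-3$. An orthogonal transformation of the observations gives the grand mean and independent elements
$$Z\sim N(\sqrt n\,\varepsilon_n\Delta,\Gamma),\qquad W_0\sim N(\sqrt n\,\Delta,\Gamma),\qquad W_1,\dots,W_N\sim N(0,\Gamma).$$
All distances between the curves are functions of the Gram matrix of these elements. We show that its law is close in total variation to its law for $\varepsilon_n=0$.

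Put $J=8N$, $\mathcal B=\operatorname{span}(e_{J+1},\dots,e_{2J})$ and $\gamma=\min_{J<j\le2J}\gamma_j\asymp n^{-a}$. Deleting the first $2J$ coordinates of $\mathrm EZ$ changes the law of $Z$ by $O(t_n)$ in total variation. The remaining mean $\mu$ is orthogonal to $\mathcal B$, and
$$\|\mu\|^2=O(\gamma t_n^2),\qquad\langle\mu,\Gamma\mu\rangle=O(\gamma^2t_n^2),\qquad\langle\mu,\sqrt n\Delta\rangle=O(\gamma t_nn^{(1+s)/2}).\tag{8}$$

*Matching the inner products.* Let $g_l\in\mathbb R^J$ contain the standardized coordinates of $W_l$ in $\mathcal B$. With probability tending to one, $|g_0|^2\ge cn^{1+s}$. Consider the matrix with rows $g_0/|g_0|$ and $g_l/\sqrt J$, $1\le l\le N$. By rotation invariance of $g_1,\dots,g_N$, its singular values have the same law as if $g_0$ were standard Gaussian. By (F3), they exceed $1/4$ with probability tending to one.

Let $v\in\mathcal B$ be the solution of least norm of
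$$\langle v,W_l\rangle=\langle\mu,W_l\rangle,\qquad 0\le l\le N .$$
It lies in the span $\mathcal F$ of the projections of the $W_l$ onto $\mathcal B$. The singular value bound and (8) give
$$\gamma\|v\|^2\le16\Big\{\frac{\langle\mu,W_0\rangle^2}{|g_0|^2}+\frac1J\sum_{l=1}^N\langle\mu,W_l\rangle^2\Big\}=O_P(\gamma^2t_n^2).$$
Given the $W_l$, shifting $Z$ by $-v$ costs at most $\|v\|/\sqrt\gamma=o_P(1)$ in total variation. We may thus replace $Z$ by $Z_0+\mu-v$, where $Z_0\sim N(0,\Gamma)$ is independent of the $W_l$. This element has the same inner products with all $W_l$ as $Z_0$.

*Matching the norm.* The two squared norms differ by
$$R=2\langle Z_0,\mu-v\rangle+\|\mu-v\|^2=O_P(\gamma t_n).$$
Given the $W_l$, choose a three-dimensional subspace of $\mathcal B$ orthogonal to $\mathcal F$. Write $Z_0=\sqrt\gamma\,z+\zeta$, where $z$ is standard Gaussian on this subspace and $\zeta$ is an independent Gaussian element.

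Given also $\zeta$, the inner products and $R$ are fixed. The variable $\|Z_0\|^2/\gamma$ is then distributed as a $\chi^2_2$ variable plus an independent term. Shifting it by $R/\gamma$ costs at most $|R|/\gamma=o_P(1)$ in total variation. Since conditional total variation distances are bounded by one, (b) follows.

(c) For a marginal test we may set $\eta_b$ and the grand mean to zero without changing the power. Give the signs independent uniform laws. By Lemma S1 with $m^0=0$, the divergence of the resulting mixture from the null law is at most
$$\sum_j(n\varepsilon_n^2j^{s-1})^2\to0,$$
because $s<1/2$. The average power is therefore at most $\alpha+o(1)$. By Fatou's lemma, there is a sign sequence for which the limit inferior of the power is at most $\alpha$. ∎
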